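# Provably Near-Maximal Dependence in Sequentially Sampled Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a hidden confounder is known only through its marginal distribution, causal bounds for bandits can be estimated by sampling compatible causal models. The sequential sampler fills their joint table one cell at a time, between limits given by linear programs. In this paper, we ask which models it actually produces. If the cells are visited in random order, we prove that the expected mutual information between the confounder and the observed variables is within an absolute constant of its maximum, for all margins and all table sizes. The sampler thus approximately solves the NP-hard minimum-entropy coupling problem without being given that objective. Uniform sampling, the target of hit-and-run, lies at the other extreme: with $n$ confounder states, its expected information is at most $\ln\ln n+O(1)$, and this is tight. Finally, we give finite-sample guarantees for the resulting causal bounds. On $n\times n$ tables with constant overlap, $e^{O(n\log n)}$ sequential samples give constant accuracy, whereas $e^{\Omega(n^2)}$ uniform samples can be necessary.

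## 1 Introduction

In a partially observable contextual bandit, an expert chooses an action $A$ from an observed context $W$ and a hidden context $U$, and receives a reward $Y$. A learner who knows only the distributions of $(A,Y,W)$ and of $U$ cannot identify the mean reward of an arm. It can, however, bound that mean and use the bounds to reduce exploration. Gong and Zhang (2023) estimate such bounds by sampling compatible joint tables through sequential linear programming (LP) and reporting the extreme causal effects found. A later version of that work uses hit-and-run instead, whose stationary distribution is uniform (Gong et al., 2025).

Both samplers have full support, and the convergence guarantees we know for them are asymptotic. In a finite batch, the reported bounds depend on where the sampler puts its mass. This leads to our question: *what does a sequentially sampled causal model look like?*

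We make four contributions. Firstly, we show that in every order of the cells, the sampled table is sparse in the sense of entropy. Secondly, we prove our main result: in a random order, $U$ is almost as informative about $(A,Y,W)$ as the margins allow. Thirdly, we show that uniform sampling gives little information for every pair of margins. Finally, we bound the batch size needed for causal bounds. Its logarithm is nearly linear in the side of the table for sequential sampling, and can be quadratic for uniform sampling. Table 1 collects these results, and Appendix A contains the proofs.

### 1.1 Related Work

The problem comes from the literature on causal bounds. Li and Pearl (2022) introduce back-door adjustment with a known confounder marginal. Zhang (2024) gives closed-form tight bounds in a setting without an observed context. Zhang et al. (2022) approximate causal bounds by Markov chain Monte Carlo under different constraints.

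Our work also concerns random tables. Cell-by-cell sampling is used as a proposal in importance sampling (Chen et al., 2005; Chen et al., 2006). It is known to be nonuniform, and Bezáková et al. (2012) give exponential lower bounds for a related procedure on binary tables. Uniform tables are studied by Barvinok (2010), Chatterjee et al. (2010), and Lyu and Mukherjee (2024), with the most precise results requiring regular margins. Our estimate of the centroid is coarser but holds for all margins. Its form is suggested by the maximum-entropy table of Barvinok and Hartigan (2010).

The closest results are on minimum-entropy coupling, which is NP-hard (Kovačević et al., 2015). Cicalese et al. (2019) approximate it within one bit. Compton et al. (2023) prove a gap of about $0.53$ bits for the greedy algorithm of Kocaoglu et al. (2017), which repeatedly matches the largest remaining atoms. Compton (2025) and Wang (2026) give approximation schemes. We compare against the profile lower bound of Compton et al. (2023), and we do not improve the accuracy of these purpose-built algorithms. To our knowledge, a constant gap was not known for cells taken in random order, with either greedy or random values.

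## 2 Preliminaries

*Compatible models.* All variables take finitely many values, and $Y\in[0,1]$. Rows $i\in[m]$ index the values of $(A,Y,W)$, with probabilities $p_i>0$. Columns $j\in[n]$ index the values of $U$, with probabilities $q_j>0$. We assume $m,n\ge2$. The compatible tables form the polytope
$$\mathcal D=\Big\{x\ge0:\ \sum_jx_{ij}=p_i,\ \sum_ix_{ij}=q_j\Big\}.$$
A *line* is a row or a column, and its *size* is $p_i$ or $q_j$. The sizes of all lines sum to $2$. For an array or vector $x$, we write $x(E)$ for its sum over $E$.

*Sequential sampling.* We study the following procedure of Gong and Zhang (2023). Their variant, which samples a set of free cells and solves for the others, is included because the remaining intervals are then single points.

---
**Algorithm 1** Sequential LP sampling

**Input:** margins $p,q$ and an order of the cells

1. **for** each cell $e$ in this order **do**
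2. &emsp;Compute the range $[l_e,h_e]$ of $x_e$ over the tables in $\mathcal D$ that agree with all earlier values
3. &emsp;Draw $X_e\in[l_e,h_e]$

**Output:** the table $X\in\mathcal D$

---

**Assumption 2.1** *For some $\kappa\in(0,1]$, the conditional mean of $X_e$, given the past and the current cell $e$, is always at least $\kappa h_e$.*

The *uniform rule* draws $X_e$ uniformly from $[l_e,h_e]$ and has $\kappa=1/2$. The *greedy rule* $X_e=h_e$ has $\kappa=1$. Truncating any density on $[0,1]$ that is bounded away from zero and infinity also satisfies the assumption. In *random order*, each cell is chosen uniformly among those not yet visited. *Uniform sampling* means sampling from normalized volume on $\mathcal D$.

*Dependence.* Let $H(x)=\sum_ex_e\ln(1/x_e)$. The mutual information between $U$ and $(A,Y,W)$ is
$$I(x)=H(p)+H(q)-H(x),\qquad I_{\max}=\max_{x\in\mathcal D}I(x).$$
Thus $I_{\max}-I(x)$ is the excess of $H(x)$ over the minimum-entropy coupling. For $e=(i,j)$, put
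$$\bar x_e=\min(p_i,q_j),\qquad \Phi(x)=\sum_ex_e\ln(1/\bar x_e).$$
The function $\Phi$ is linear. It satisfies $\Phi\le H$ on $\mathcal D$, because $x_e\le\bar x_e$.

**Example.** The order of the cells matters. Let $p=q$ consist of one atom $1/2$ and $N$ atoms $1/(2N)$. The minimum entropy is $H(p)=\ln2+\frac12\ln N$, whereas $\Phi(x)=\ln2+(1-x_{11})\ln N$. If the cell $(1,1)$ is visited first, the uniform rule makes $X_{11}$ uniform on $[0,1/2]$. Hence $\mathbb E[I_{\max}-I(X)]\ge\frac14\ln N$, which is unbounded.

## 3 The Distribution of Sampled Causal Models

Throughout this section, $\gamma\ge1$ is an arbitrary integer.

### 3.1 Dependence under sequential and uniform sampling

**Arbitrary order.** The entropy of the output is always close to the linear function $\Phi$. In other words, most of the mass lies in cells that hold a constant fraction of their row or their column.

**Theorem 3.1** *Suppose that Assumption 2.1 holds. For every order, including one chosen adaptively,*
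$$\mathbb E[H(X)-\Phi(X)]\le\ln\frac{2\mathrm e}{\kappa},\qquad \mathbb P\Big(H(X)-\Phi(X)>\ln\frac{4\mathrm e(1+\gamma)}{\kappa}\Big)\le \mathrm e^{-\gamma}.$$
*Consequently, $\mathbb E I(X)\ge I_{\max}-\ln(2\mathrm e\Lambda/\kappa)$, where $\Lambda=\max_jq_j/\min_jq_j$.*

If a continuous confounder is discretized into cells of equal probability, then $\Lambda=1$. The uniform rule is then within $2.39$ nats of $I_{\max}$ in expectation, whatever the order and the observed distribution.

**Random order.** The example shows that the dependence on $\Lambda$ cannot be removed for every order. A random order removes it.

**Theorem 3.2** *Suppose that Assumption 2.1 holds and the order is random. For all $m,n,p,q$,*
$$\mathbb P\Big(I(X)<I_{\max}-\frac{70}{\sqrt\kappa}-2\gamma\Big)\le\frac{4000}{\kappa}\,\mathrm e^{-\gamma/4}.$$
*In particular, $\mathbb E I(X)\ge I_{\max}-C/\sqrt\kappa$ for an absolute constant $C$.*

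We have not optimized the constants. The reason for the theorem is that a random order implicitly sorts the lines by size. Small lines with substantial total mass must be numerous, so they meet one another before much of their mass reaches large lines. The proof must also handle the LP limits, which depend on all the cells already fixed.

The greedy rule gives a simple special case. Repeatedly choose an unexhausted row and an unexhausted column uniformly at random, and give their cell as much mass as possible. The resulting coupling has expected entropy within an absolute constant of the minimum.

**Uniform sampling.** Although $I_{\max}$ can be as large as $\ln n$, uniform tables carry at most a doubly logarithmic amount of information.

**Theorem 3.3** *Let $X$ be uniform on $\mathcal D$. For all margins,*
$$\mathbb E I(X)\le\ln\big(14\log_2(2n)\big),\qquad \mathbb P\Big(I(X)>\ln\big(20(1+\gamma)\log_2(2n)\big)\Big)\le \mathrm e^{-\gamma}.$$
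*If $q$ is uniform, then $\mathbb EI(X)\le\ln2$. If $m=n$ and $p_i=q_i\propto1/i$, then $\mathbb EI(X)\ge\ln\ln n-25$.*

### 3.2 Batch size for causal bounds

Fix an arm $a$. In the table $x$, let
$$z_{wu}=\mathbb P_x(w,u),\qquad z^a_{wu}=\mathbb P_x(a,w,u),\qquad \bar y_{wu}=\mathbb E_x[Y\mid a,w,u],$$
with the convention $\bar y_{wu}=1/2$ if $z^a_{wu}=0$. The back-door formula for $\mathbb E[Y\mid do(a)]$ is
$$f(x)=\sum_{w,u}z_{wu}\bar y_{wu}.$$
We say that $x$ has *overlap* $\rho$ if $z^a_{wu}\ge\rho z_{wu}$ for all $w,u$. The Monte Carlo bounds are the smallest and largest values of $f$ in a batch of $B$ tables. We study them without a subsequent local optimization step.

**Upper bound.** The polytope has dimension $(m-1)(n-1)$, but the exponent for sequential sampling involves only $m+n$.

**Theorem 3.4** *Run Algorithm 1 in random order with the uniform rule. Let $\rho,\varepsilon\in(0,1]$, and let $x\in\mathcal D$ have overlap $\rho$. Each of the events $f(X)\le f(x)+\varepsilon$ and $f(X)\ge f(x)-\varepsilon$ has probability at least*
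$$\Big(\frac{\rho\varepsilon}{2mn}\Big)^{3(m+n)}.$$

Take $B\ge(2mn/(\rho\varepsilon))^{3(m+n)}\ln(2/\delta)$ independent samples and widen the reported interval by $\varepsilon$ on each side. With probability at least $1-\delta$, it contains the effect of every compatible model with overlap $\rho$. This is the validity that arm elimination requires.

**Lower bounds.** Call a sampler *label-blind* if its law is unchanged when two rows of equal size are exchanged. Uniform sampling and the sampler of Theorem 3.4 are both label-blind.

**Theorem 3.5** *Let $A,Y\in\{0,1\}$, let $W$ have an even number of values, and let $p$ and $q$ be uniform, with $m=4|\mathcal W|$. For every $\varepsilon>0$:*

1. *every label-blind sampler satisfies $\mathbb P(|f(X)-\frac12|\ge\varepsilon)\le2\exp(-2m\varepsilon^2)$;*
2. *uniform sampling satisfies $\mathbb P(|f(X)-\frac12|\ge\varepsilon)\le4\cdot5^n\exp(-c\,mn\varepsilon^2)$, for an absolute constant $c>0$.*

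A union bound turns these inequalities into lower bounds on $B$. They therefore apply to dependent samples too, including a stationary hit-and-run chain.

| Quantity | Sequential LP, random order | Uniform sampling |
|---|---|---|
| Expected information | $\ge I_{\max}-O(1)$ | $\le\ln\ln n+O(1)$ |
| Information of all $B\ge3$ samples, with probability $0.99$ | $\ge I_{\max}-O(\ln B)$ | $\le\ln\ln n+\ln\ln B+O(1)$ |
| Worst-case batch size for $m=n$, constant accuracy and overlap | $\exp(O(n\log n))$ | $\exp(\Omega(n^2))$ |

Table 1: The two samplers compared. The sequential sampler uses the uniform rule.

## 4 Worked Instances

The figures in this section follow from the theorems and involve no simulation.

**Dependence.** Let $m=n$ with uniform margins. Under the uniform rule, in any order, the expected conditional entropy of $(A,Y,W)$ given $U$ is at most $\ln(4\mathrm e)<\ln11$. Under uniform sampling it is at least $\ln(n/2)$. The two guarantees separate as soon as $n\ge22$.

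**Causal bounds.** Take the instance of Theorem 3.5 with $m=n$, and divide the values of $U$ into two equal halves. Conditionally on each context, assign the following masses, each spread evenly over the cells it covers.

| | $A=a,\ Y=1$ | $A=a,\ Y=0$ | $A\ne a$ |
|---|---|---|---|
| First half | $1/4$ | $1/8$ | $1/8$ |
| Second half | $0$ | $1/8$ | $3/8$ |

This compatible model has overlap $1/4$ and effect $1/3$. A random-order sequential sample has effect at most $0.4$ with probability at least $(120n^2)^{-6n}$. Uniform sampling needs $\exp(\Omega(n^2))$ draws to find such a model with constant probability. Every label-blind sampler needs $\exp(\Omega(n))$, so the sequential sampler is optimal in that class up to a logarithmic factor in the exponent.

## 5 Conclusion

Sequential LP sampling in random order produces almost maximally dependent causal models, while uniform sampling produces weakly dependent ones. For a finite batch, the choice of sampler therefore acts as an assumption about the confounder. The sequential sampler has the smaller worst-case batch size, although both are exponential.

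Three questions remain. We do not know the best constant in Theorem 3.2, or how much local optimization reduces the batch size. It is also open whether Theorem 3.2 extends to several hidden variables with separately known marginals, where our description of the LP limits by cuts no longer applies.

## A Deferred Proofs

### A.1 Lemmas on the LP limits

Consider a moment at which the set $V$ of cells has been visited. Let $r_i\le p_i$ and $c_j\le q_j$ be the remaining row and column masses, with common total $Z$. A *completion* is a nonnegative array $\xi$ that vanishes on $V$ and has margins $r,c$. Algorithm 1 ensures that one exists.

For an unvisited cell $e=(i,j)$, let $h(e)$ be the maximum of $\xi_e$ over completions. Then $h(e)\le\min(r_i,c_j)$, and $h_e$ is the value of $h(e)$ just before $e$ is visited. The first lemma is a form of max-flow min-cut duality.

**Lemma A.1** *For every unvisited $e=(i,j)$, there are a set of rows $R\not\ni i$ and a set of columns $C\not\ni j$, possibly empty, such that $R\times C\subseteq V$ and every completion satisfies*
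$$h(e)=Z-r(R)-c(C)=\xi(R^c\times C^c).$$

*Proof.* Whenever $R\times C\subseteq V$, the second equality holds for every completion by inclusion and exclusion.

Take a completion $\xi$ maximizing $\xi_e$. For each unvisited cell other than $e$, draw an arc from its row to its column. Add the reverse arc if its value in $\xi$ is positive. A directed path from column $j$ to row $i$ would allow us to increase $\xi_e$, so there is none.

Let $R$ be the rows reachable from $j$, and let $C$ be the columns not reachable from $j$. No arc leaves the reachable set. Hence $R\times C\subseteq V$, and $\xi$ vanishes on $R^c\times C^c$ except possibly at $e$. Thus $\xi(R^c\times C^c)=\xi_e=h(e)$. $\square$

The next lemma is a weighted version of the recursive cut argument for edge strengths (Benczúr and Karger, 1996). It plays the role that the remaining-mass bound of Compton et al. (2023) plays for sorted greedy coupling.

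**Lemma A.2** *Give each line $v$ a weight $\omega_v\ge0$. In every run of Algorithm 1, the cells $e=(i,j)$ with $h_e\le\min(\omega_i,\omega_j)$ have total mass at most $\sum_v\omega_v$.*

*Proof.* Call these cells light. For a nonempty set $\mathcal N$ of lines, we show by induction on $|\mathcal N|$ that the light cells with both lines in $\mathcal N$ have mass at most $\sum_{\mathcal N}\omega-\max_{\mathcal N}\omega$. This is clear if there are none.

Otherwise, let $e=(i,j)$ be the first of them to be visited, and apply Lemma A.1 just before its visit. Put $\mathcal N_1=\mathcal N\cap(R^c\cup C)$ and $\mathcal N_2=\mathcal N\cap(R\cup C^c)$. These sets partition $\mathcal N$, with row $i$ in the first and column $j$ in the second.

A light cell joining the two sets is unvisited at this moment, so it lies in $R^c\times C^c$. The final values of the currently unvisited cells form a completion. The joining light cells therefore have mass at most
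$$h_e\le\min\big(\max_{\mathcal N_1}\omega,\ \max_{\mathcal N_2}\omega\big).$$
Adding the inductive bounds for $\mathcal N_1$ and $\mathcal N_2$ proves the claim. $\square$

The last lemma shows that a small visited set has little effect on most LP limits.

**Lemma A.3** *Suppose $Z>0$, and put $\eta=\sum_{(i,j)\in V}p_iq_j$. There are $r'_i\in[0,r_i]$ and $c'_j\in[0,c_j]$ such that $\sum_i(r_i-r_i')$ and $\sum_j(c_j-c_j')$ are at most $3\eta/Z$, and every unvisited $e=(i,j)$ satisfies*
$$h(e)\ge\min(r_i',c_j',Z/3).$$

*Proof.* Call column $j$ bad if $\sum_{i:(i,j)\in V}r_i\ge Z/3$, and define bad rows symmetrically. Since $\sum_Vr_ic_j\le\eta$, the bad columns have remaining mass at most $3\eta/Z$, and so do the bad rows.

Fix a completion $\xi$. Let $r_i'$ be its mass in row $i$ outside the bad columns, and let $c_j'$ be its mass in column $j$ outside the bad rows. The two bounds on the sums follow.

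Take $R,C$ from Lemma A.1. If $h(e)<Z/3$, then $r(R)>Z/3$ or $c(C)>Z/3$. In the first case every column of $C$ is bad, so $h(e)\ge\xi(\{i\}\times C^c)\ge r_i'$. In the second case, $h(e)\ge c_j'$ by symmetry. $\square$

### A.2 Proof of Theorem 3.1

*Proof.* Let $S=\sum_eh_e$. Summing over the cells with $X_e>0$,
$$H(X)-\Phi(X)=\sum_eX_e\ln\frac{\bar x_e}{h_e}+\sum_eX_e\ln\frac{h_e}{X_e}.$$
Apply Lemma A.2 with weights equal to $\mathrm e^{-t}$ times the sizes. The cells with $\ln(\bar x_e/h_e)\ge t$ have mass at most $2\mathrm e^{-t}$. The first sum is thus at most $\int_0^\infty\min(1,2\mathrm e^{-t})\,dt=\ln(2\mathrm e)$. The second is at most $\ln S$ by Jensen's inequality. Therefore
$$H(X)-\Phi(X)\le\ln(2\mathrm eS).$$

Since $\sum_eX_e=1$, Assumption 2.1 gives $\mathbb ES\le1/\kappa$. This proves the bound in expectation.

For the tail, use $\mathrm e^{-x}\le1-x/2$ on $[0,1]$. At each step, the conditional mean of $\exp(\kappa h_e/2-X_e)$ is at most $1$. Hence $\mathbb E\exp(\kappa S/2-1)\le1$, and $\mathbb P(S>2(1+\gamma)/\kappa)\le \mathrm e^{-\gamma}$.

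Finally, $\Phi\le H$ implies
$$I_{\max}-I(X)\le\big[H(X)-\Phi(X)\big]+\big[\Phi(X)-\min_{\mathcal D}\Phi\big].\tag{1}$$
Within each row, $\bar x_e$ varies by a factor of at most $\Lambda$. The row sums are fixed, so the second bracket is at most $\ln\Lambda$. $\square$

### A.3 Proof of Theorem 3.2

*Proof.* We bound the second bracket in (1).

**Step 1: reduction to scales.** For $k\ge0$, let $s_k=\mathrm e^{-k}$. Let $R_k$ and $C_k$ be the rows and columns of size at most $s_k$, and put
$$\delta_k=\min\{p(R_k),q(C_k)\}-X(R_k\times C_k)\in[0,1].$$
For any $x\in\mathcal D$, the cells with $\bar x_e\le s_k$ have mass $p(R_k)+q(C_k)-x(R_k\times C_k)$. Their mass under $X$ therefore exceeds their mass under $x$ by at most $\delta_k$. Since $\lfloor\ln(1/\bar x_e)\rfloor=\#\{k\ge1:\bar x_e\le s_k\}$,
$$\Phi(X)-\min_{\mathcal D}\Phi\le1+\sum_{k\ge1}\delta_k.\tag{2}$$

Let $b_\ell$ be the total size of the lines whose size lies in $(s_{\ell+1},s_\ell]$. Let $N_k$ be the number of lines of size greater than $s_k$, and set $g_k=s_kN_k$. Then $g_k\le\sum_{\ell<k}\mathrm e^{-(k-\ell-1)}b_\ell$, so
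$$\sum_\ell b_\ell=2,\qquad\sum_kg_k\le\frac2{1-\mathrm e^{-1}}<3.2.\tag{3}$$

**Step 2: drift at one scale.** Fix $k\ge2$, and write $s=s_k$ and $\lambda=s^{1/4}$. Note that $s\le\lambda/3$. After $t$ steps, let $M_t=\min\{r(R_k),c(C_k)\}$, and let $\eta_t$ be the quantity in Lemma A.3. With $e_t$ the cell visited at step $t$, define
$$\Delta_t=M_{t-1}-M_t\in[0,s],\qquad L_t=\Delta_t\mathbf 1\{e_t\notin R_k\times C_k\}.$$
If $e_t\in R_k\times C_k$, then $\Delta_t=X_{e_t}$. Since $M_{mn}=0$, it follows that $\delta_k=\sum_tL_t$.

For $0<M\le M_0$, let $\ell(M)$ be the least $\ell\ge k$ with $b_k+\dots+b_\ell>M/2$. It exists because $\sum_{\ell\ge k}b_\ell\ge2M_0$. Define the deterministic, nonincreasing function
$$\psi_k(M)=\min\Big\{1,\frac{10N_ks_{\ell(M)}}{\kappa M}\Big\}.$$
Let $\tau$ be the first $t\ge0$ with $M_t<\lambda$ or $\eta_t>\lambda^2/100$.

Consider a step $t\le\tau$. Write $M=M_{t-1}$ and $\ell=\ell(M)$. Let $\nu$ be the number of unvisited cells before this step, and let $\mathbb E_t$ denote expectation given the first $t-1$ steps.

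A cell $(i,j)\in R_k\times C_k^c$ gives $L_t\le r_i$, and it gives $L_t=0$ if $r(R_k)\ge M+s$. The symmetric statement holds on $R_k^c\times C_k$. Cells in $R_k^c\times C_k^c$ give $L_t=0$. Hence
$$\mathbb E_tL_t\le\frac{(M+s)N_k}{\nu}\le\frac{2MN_k}{\nu}.\tag{4}$$

By the minimality of $\ell$, both $r(R_\ell)$ and $c(C_\ell)$ are at least $M/2$. Apply Lemma A.3, noting that $Z\ge M$ and $\eta_{t-1}\le M^2/100$. It gives $r'(R_\ell),c'(C_\ell)\ge0.47M$.

For an unvisited $e=(i,j)\in R_\ell\times C_\ell$, we have $r_i',c_j'\le s_\ell\le Z/3$. Thus $h(e)\ge\min(r_i',c_j')\ge r_i'c_j'/s_\ell$. The products $r_i'c_j'$ over visited cells sum to at most $\eta_{t-1}$. Assumption 2.1 now yields
$$\mathbb E_t\Delta_t\ge\frac{\kappa}{\nu s_\ell}\Big((0.47M)^2-\frac{M^2}{100}\Big)\ge\frac{\kappa M^2}{5\nu s_\ell}.\tag{5}$$
Combining (4), (5) and $L_t\le\Delta_t$, we obtain
$$\mathbb E_tL_t\le\psi_k(M_{t-1})\,\mathbb E_t\Delta_t.\tag{6}$$

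**Step 3: concentration at one scale.** We first show that the visited set is unlikely to cause the stop. For $t\le\tau$, (5) gives
$$\mathbb E_t[\eta_t-\eta_{t-1}]\le\frac1\nu\le\frac{5s}{\kappa}\,\mathbb E_t\frac{\Delta_t}{M_{t-1}^2}.$$
Moreover, $\sum_{t\le\tau}\Delta_t/M_{t-1}^2\le\int_{\lambda-s}^\infty M^{-2}dM\le2/\lambda$. Therefore $\mathbb E\eta_\tau\le10\lambda^3/\kappa$, and
$$\mathbb P(\eta_\tau>\lambda^2/100)\le1000\lambda/\kappa.$$
Outside this event, $\sum_{t>\tau}L_t\le M_\tau<\lambda$.

Next, put $D_t=\mathbf 1\{t\le\tau\}(L_t-\psi_k(M_{t-1})\Delta_t)$. By (6), $\mathbb E_tD_t\le0$. Also $|D_t|\le\Delta_t$, so $\sum_tD_t^2\le s$. The martingale sum $\sum_t(D_t-\mathbb E_tD_t)$ thus has second moment at most $s$. Chebyshev's inequality gives $\mathbb P(\sum_tD_t>\lambda)\le s/\lambda^2=\lambda^2$.

Because $\psi_k$ is nonincreasing,
$$\sum_{t\le\tau}\psi_k(M_{t-1})\Delta_t\le J_k:=\int_0^{M_0}\psi_k(M)\,dM.$$
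We conclude that, for every $k\ge2$,
$$\mathbb P\big(\delta_k>J_k+2\mathrm e^{-k/4}\big)\le\frac{1001}{\kappa}\mathrm e^{-k/4}.\tag{7}$$

**Step 4: summing over scales.** The values of $M$ with $\ell(M)=\ell$ form an interval of length at most $2b_\ell$. The integral of $M^{-1/2}$ over this interval is at most $2\sqrt{2b_\ell}$. Using $\min(1,x)\le\sqrt x$, we get
$$J_k\le\sqrt{80/\kappa}\sum_{d\ge0}\mathrm e^{-d/2}\sqrt{g_kb_{k+d}}.$$
The Cauchy–Schwarz inequality in $k$ and (3) give
$$\sum_{k\ge2}J_k\le\sqrt{80/\kappa}\;\frac{\sqrt{6.4}}{1-\mathrm e^{-1/2}}\le\frac{58}{\sqrt\kappa}.$$

Use $\delta_k\le1$ for $k\le\gamma$, and (7) for $k>\gamma$. Since $\sum_{k>\gamma}\mathrm e^{-k/4}\le3.6\,\mathrm e^{-\gamma/4}$, inequality (2) shows that
$$\Phi(X)-\min_{\mathcal D}\Phi\le\gamma+65/\sqrt\kappa$$
except with probability $3700\kappa^{-1}\mathrm e^{-\gamma/4}$.

By Theorem 3.1, the first bracket in (1) is at most $\ln(4\mathrm e(1+\gamma)/\kappa)\le\gamma+3/\sqrt\kappa$, except with probability $\mathrm e^{-\gamma}$. Adding the two bounds proves the tail inequality. Summing the tail gives an expected gap of $O(\kappa^{-1/2}+\ln(1/\kappa))=O(\kappa^{-1/2})$. $\square$

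### A.4 Proof of Theorem 3.3

Let $X$ be uniform on $\mathcal D$, and let $\mu=\mathbb EX$. Put $\alpha_i=\max_j\mu_{ij}$ and $\beta_j=\max_i\mu_{ij}$. By Fact B.1, each entry of $X$ has a log-concave density.

**Lemma A.4** *For all $i,j$, we have $0.3\min(\alpha_i,\beta_j)\le\mu_{ij}\le\min(\alpha_i,\beta_j)$.*

*Proof.* The upper bound is immediate. Choose $i',j'$ with $\mu_{ij'}=\alpha_i$ and $\mu_{i'j}=\beta_j$. If $i'=i$ or $j'=j$, the lower bound is immediate too.

Otherwise, consider the direction with entries $+1$ at $(i,j),(i',j')$ and $-1$ at $(i,j'),(i',j)$. Given the chord of $\mathcal D$ through $X$ in this direction, $X$ is uniform on it. The distances to its ends, in units of this direction, are $\min(X_{ij},X_{i'j'})$ and $\min(X_{ij'},X_{i'j})$. These therefore have the same mean. Fact B.2 and a union bound give
$$\mu_{ij}\ge\mathbb E\min(X_{ij'},X_{i'j})\ge\min(\alpha_i,\beta_j)\int_0^{\ln2}(2\mathrm e^{-t}-1)\,dt.$$
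The integral equals $1-\ln2>0.3$. $\square$

*Proof of Theorem 3.3.* **Upper bounds.** Order the columns so that $\beta_1\ge\dots\ge\beta_n$. Divide them into the groups $G_\ell=[2^\ell,2^{\ell+1})\cap[n]$, of which at most $\log_2(2n)$ are nonempty. For $j\in G_\ell$, set $\tilde\mu_{ij}=\min(\alpha_i,\beta_{2^\ell})$. Then
$$\mu_{ij}\le\tilde\mu_{ij}\le\min(\alpha_i,\beta_{\lceil j/2\rceil}),$$
so $\tilde\mu$ has total mass at most $2/0.3<7$.

Fix $x\in\mathcal D$. Let $(\mathbf i,\mathbf j)$ have law $x$, and let $\mathbf G$ be the group of $\mathbf j$. Since each row of $\tilde\mu$ is constant on each group,
$$\mathrm{KL}(x\|\mu)\ge\sum_ex_e\ln\frac{x_e}{\tilde\mu_e}=\sum_{i,\ell}x(i,G_\ell)\ln\frac{x(i,G_\ell)}{\tilde\mu(i,G_\ell)}+\mathbb E\ln|\mathbf G|-H(\mathbf j\mid\mathbf i,\mathbf G).$$
The first term on the right is at least $-\ln7$ by Jensen's inequality. The second is at least $H(\mathbf j\mid\mathbf G)\ge H(\mathbf j)-\ln\log_2(2n)$. Also $H(\mathbf j\mid\mathbf i,\mathbf G)\le H(\mathbf j\mid\mathbf i)$. Hence
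$$I(x)\le\mathrm{KL}(x\|\mu)+\ln\big(7\log_2(2n)\big).\tag{8}$$

Jensen's inequality and Fact B.2 give
$$\mathbb E\exp\big(\gamma\,\mathrm{KL}(X\|\mu)\big)\le\mathbb E\sum_eX_e^{\gamma+1}\mu_e^{-\gamma}\le(\gamma+1)!\le(\gamma+1)^\gamma.$$
Taking $\gamma=1$ shows that $\mathbb E\,\mathrm{KL}(X\|\mu)\le\ln2$. Markov's inequality shows that $\mathrm{KL}(X\|\mu)\le1+\ln(1+\gamma)$ with probability at least $1-\mathrm e^{-\gamma}$. Together with (8), these prove both general bounds. If $q$ is uniform, symmetry gives $\mu_{ij}=p_iq_j$, so $I(X)=\mathrm{KL}(X\|\mu)$.

**Lower bound.** Let $p_i=q_i=1/(iZ_n)$, where $Z_n=\sum_{i\le n}1/i$. By symmetry, $\alpha=\beta$. Lemma A.4 gives
$$0.3\sum_j\min(\alpha_i,\alpha_j)\le p_i\le\sum_j\min(\alpha_i,\alpha_j).$$
Thus $i'<0.3i$ implies $\alpha_{i'}>\alpha_i$. Counting $i$ itself, at least $0.3i$ indices $j$ have $\alpha_j\ge\alpha_i$, so $p_i\ge0.09\,i\alpha_i$. It follows that $\mu_{ij}\le12/(Z_n\max(i,j)^2)$.

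Put $d_{ij}=|\ln(i/j)|$. Since $\sum_{j\le i}d_{ij}\le i$, we have $\sum_{i,j}\mu_{ij}d_{ij}\le24$. On the other hand,
$$\sum_{i,j}p_iq_j\mathrm e^{-d_{ij}}=Z_n^{-2}\sum_{i,j}\max(i,j)^{-2}\le2/Z_n.$$
Jensen's inequality gives $I(\mu)+\sum\mu_{ij}d_{ij}\ge-\ln\sum p_iq_j\mathrm e^{-d_{ij}}$. Therefore $I(\mu)\ge\ln Z_n-25$. Since $I$ is convex on $\mathcal D$ and $Z_n\ge\ln n$, the claim follows. $\square$

### A.5 Proof of Theorem 3.4

The following lemma uses the classical double-cone bound on the volume of a convex body.

**Lemma A.5** *Let $x^\circ\in\mathcal D$ have $k$ nonzero cells, and let $0<\theta<1$. In random order with the uniform rule,*
$$\mathbb P\big(X\ge(1-\theta)x^\circ\text{ entrywise}\big)\ge\big(\theta/(mn)\big)^k.$$

*Proof.* The support $E$ of $x^\circ$ is visited first with probability $\binom{mn}{k}^{-1}\ge k!/(mn)^k$. Condition on such an order. Then $X_E$ is obtained by sequential sampling from the projection $Q$ of $\mathcal D$ onto the coordinates in $E$.

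Discard each coordinate that is, on $Q$, an affine function of the earlier ones. The remaining coordinates identify $Q$ with a convex body of dimension $d\le k$. If $d=0$, then $X_E=x_E^\circ$ and we are done.

Otherwise, the sampling density at an interior point is $1/(\lambda_1\cdots\lambda_d)$, where the $\lambda_i$ are the successive interval lengths. The body contains two cones of total height $\lambda_1$ over its section at the first coordinate of this point. Its volume is thus at least $\lambda_1/d$ times that of the section. By induction, $\mathrm{vol}(Q)\ge\lambda_1\cdots\lambda_d/d!$.

The density is therefore at least $1/(d!\,\mathrm{vol}(Q))$. Consequently, the set $(1-\theta)x_E^\circ+\theta Q$ has probability at least $\theta^d/d!\ge\theta^k/k!$. On this set, $X\ge(1-\theta)x^\circ$. $\square$

*Proof of Theorem 3.4.* We first replace $x$ by a sparse table. Call the cells with a given $(w,u)$ a block. Multiply each nonzero block of $x$ by a nonnegative scalar, subject to the $m+n$ margin equations. This preserves overlap, and $f$ is linear in the scalars. A minimizing vertex has at most $m+n$ nonzero blocks.

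Now fix $z_{wu}$ and $z^a_{wu}$ on these blocks, fix the $m$ row sums, and let the entries of these blocks vary. The column sums remain correct, and $f$ is again linear. A minimizing vertex $x^\circ$ has at most $3m+2n$ nonzero cells. It has overlap $\rho$, and $f(x^\circ)\le f(x)$.

Let $\theta=\rho\varepsilon/2$. On the event of Lemma A.5, we can write $X=(1-\theta)x^\circ+\theta x'$ with $x'\in\mathcal D$. Since $Y\in[0,1]$, every nonzero block of $x^\circ$ satisfies
$$\bar y_{wu}(X)\le\bar y_{wu}(x^\circ)+\frac{\theta z^a_{wu}(x')}{(1-\theta)z^a_{wu}(x^\circ)}.$$
Therefore
$$f(X)\le\theta+(1-\theta)\sum_{w,u}z_{wu}(x^\circ)\bar y_{wu}(X)\le\theta+f(x^\circ)+\theta/\rho\le f(x)+\varepsilon.$$
Lemma A.5 gives the stated probability. For the other event, replace $Y$ by $1-Y$. $\square$

### A.6 Proof of Theorem 3.5

*Proof.* Let $N=|\mathcal W|=m/4$. Then $f=N^{-1}\sum_w\varphi_w$, where
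$$\varphi_w=\frac14+N\sum_u(z_{wu}-z^a_{wu})\bar y_{wu}\in\Big[\frac14,\frac34\Big].$$

**Label-blind samplers.** Exchanging rows $(a,0,w)$ and $(a,1,w)$ changes $\varphi_w$ to $1-\varphi_w$ and leaves the other terms unchanged. We may therefore multiply the variables $\varphi_w-1/2$ by independent random signs without changing their joint law. Hoeffding's inequality gives the bound $2\exp(-8N\varepsilon^2)$.

**Uniform sampling.** Let $\mathbb P'$ be the law under which the rows are independent and uniform on their simplices of mass $1/m$. Uniform sampling is $\mathbb P'$ conditioned on the column sums. We first compare the two laws on half of the rows.

Let $g$ be the density under $\mathbb P'$ of the centered sum of $m/2$ rows, on a space of dimension $d=n-1$. Both $g$ and $g*g$ are log-concave and invariant under permutations of the columns, so both are maximal at $0$. The density of any $m/2$ rows under uniform sampling, relative to $\mathbb P'$, is at most $g(0)/(g*g)(0)$.

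For independent $\zeta,\zeta'$ with density $g$, log-concavity gives
$$2^d(g*g)(0)\ge\mathbb E\,g\Big(\frac{\zeta+\zeta'}2\Big)\ge\Big(\int g^{3/2}\Big)^2\ge\Big(\frac49\Big)^dg(0).$$
The last step follows by integrating $g(2x/3)^{3/2}\ge g(x)g(0)^{1/2}$. The density ratio is thus at most $5^n$.

Under $\mathbb P'$, the variables $\varphi_w$ are independent, with mean $1/2$ by symmetry. Write the four rows of a context as $E_{ku}/(mS_k)$ for $k=0,1,2,3$. Here the $E_{ku}$ are independent standard exponentials, $S_k=\sum_uE_{ku}$, and $k=0,1$ denote $(A,Y)=(a,0),(a,1)$. Then
$$\varphi_w=\frac14+\frac14\sum_u\Big(\frac{E_{2u}}{S_2}+\frac{E_{3u}}{S_3}\Big)\frac{E_{1u}/S_1}{E_{0u}/S_0+E_{1u}/S_1}.$$

Suppose that $|S_k/n-1|\le\theta\le1/2$ for all four rows. Replacing each $S_k$ by $n$ changes every summand by a factor $1+O(\theta)$, and hence changes $\varphi_w$ by $O(\theta)$. The sum becomes an average of $n$ independent copies of $(E_2+E_3)E_1/(E_0+E_1)$, which is sub-exponential with mean $1$.

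Apply Bernstein's inequality to this average and to the four sums $S_k$. Since $|\varphi_w-1/2|\le1/4$, we obtain
$$\mathbb P'(|\varphi_w-1/2|\ge t)\le10\exp(-c'nt^2)\qquad\text{for all }t>0,$$
with an absolute constant $c'>0$. By Fact B.3, an average over $N/2$ contexts deviates from $1/2$ by at least $\varepsilon$ with $\mathbb P'$-probability at most $2\exp(-cmn\varepsilon^2)$.

If $|f-1/2|\ge\varepsilon$, this deviation occurs in one of two fixed halves of the contexts. Multiplying by the density ratio and adding over the two halves completes the proof. $\square$

## B Related Materials

**Fact B.1 (Prékopa's theorem)** *Marginals and convolutions of log-concave densities are log-concave.*

**Fact B.2 (Barlow and Proschan, 1965, Chapter 2)** *Let $\zeta\ge0$ have a log-concave density, and hence an increasing failure rate, with mean $\mu$. Then $\mathbb P(\zeta>t\mu)\ge \mathrm e^{-t}$ for $0\le t<1$, and $\mathbb E\zeta^k\le k!\,\mu^k$ for all integers $k\ge1$.*

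**Fact B.3 (Vershynin, 2018, Chapter 2)** *An average of $n$ independent copies of a fixed sub-exponential variable deviates from its mean by at least $t\le1$ with probability at most $2\exp(-cnt^2)$, where $c>0$ depends only on that variable. If $N$ independent centered variables satisfy $\mathbb P(|\zeta_i|\ge t)\le10\exp(-t^2/\sigma^2)$ for all $t>0$, then their average satisfies $\mathbb P(|\bar\zeta|\ge t)\le2\exp(-cNt^2/\sigma^2)$ for an absolute constant $c>0$.*
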